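# Feature Learning from Input Structure at Near-Optimal Width: Sharper Guarantees and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained by gradient descent can extract useful features from the structure of their inputs. Shi, Wei and Liang (2022) proved this for inputs built from $D$ unknown orthonormal patterns. Of these, $k$ determine the label and have correlation $\gamma$ with it, and the others appear independently with probability $p$. Their guarantee needs exact gradients, width $\max\{\Omega(k^{12}/\epsilon^{3/2}),D\}$, and lower bounds on $k$ and $p$. We prove that the same network, initialization and update rule, under a different hyperparameter schedule, reach loss $\epsilon$ with width $O(k\log k)$ in $O(k^2/\epsilon)$ steps, for all $k$ and $p$. We also show that $\tilde O((k^2+Dp^2)/\gamma^2+k/\epsilon)$ examples suffice for classification error $\epsilon$.

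The width is optimal up to logarithmic factors. On the normalized data that the network receives, every learner needs $\tilde\Omega(Dp^2+k/\epsilon)$ examples, and efficient Statistical Query learners need the precision of $\tilde\Omega(k^2/\gamma^2)$ examples. Finally, the model's assumption of equal correlations can be relaxed to relative error $1/(8k)$, but relative error $\mathrm{polylog}(D)/k$ already makes Statistical Query learning superpolynomially hard.

## 1 Introduction

Trained networks contain neurons that respond to recurring patterns in their inputs, and this is a common explanation for their advantage over methods with fixed features. Theory supports the explanation. On suitably structured inputs, gradient descent learns targets that no small linear model on fixed features can express (Daniely and Malach, 2020; Shi et al., 2022). These proofs, however, use networks far wider than the target requires, and they assume exact gradients. Two quantitative questions therefore remain: *How many neurons and examples does feature learning need? How precise must the input structure be?*

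We study both questions in the model of Shi, Wei and Liang (2022). An input is a sum of patterns from an unknown dictionary, and the label is a function of how many class relevant patterns are present. We keep their architecture, random initialization, loss and update rule. We change only the hyperparameters, which their theorem also leaves free to choose. For constant failure probability, the guarantees compare as follows.

| | Shi et al. (2022), Theorem 1 | This paper | Lower bound proved here |
|---|---|---|---|
| Width | $\max\{k^{12}/\epsilon^{3/2},D\}$ | $k\log k$ | $k/\log^2k$ |
| Steps | $\max\{k^{16}/\epsilon^2,D^{4/3}\}$ | $k^2/\epsilon$ | |
| Examples | exact gradients | $\tilde O\big(\frac{k^2+Dp^2}{\gamma^2}+\frac k\epsilon\big)$ | $\tilde\Omega\big(Dp^2+\frac k\epsilon\big)$; $\tilde\Omega\big(\frac{k^2}{\gamma^2}\big)$ for statistical queries |
| Conditions | $k=\Omega(\log^2\frac D\gamma)$, $p=\Omega(\frac{k^2}D)$ | none | |

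The improvement comes from learning the biases as well as the weights. The first step finds the relevant direction. The next two steps spread the neurons' thresholds along that direction and drive every neuron into saturation. From then on the first layer has gradient exactly zero. The earlier proofs use a large width to keep the features nearly still while the classifier is learned, and saturation makes that width unnecessary.

Our lower bounds also refine the principle that input structure makes learning possible. Even if every relevant pattern has a large correlation with the label, and all these correlations agree to within a few percent, the problem can be exponentially hard for statistical queries.

## 2 Related Work

**Feature Learning on Structured Inputs.** Daniely and Malach (2020) learn $k$-parities under a mixture of uniform inputs and inputs whose relevant bits are all equal. They assume $k=O(D^{1/10})$, and their error bound at width $m$ contains the term $k^8/\sqrt m$. Shi et al. (2022) introduced the more general model studied here. Shi et al. (2023) give a framework that allows finite samples. Its width requirement grows with the fourth powers of $1/\epsilon$ and of the size of the comparison network, and its application to parities restricts both $k$ and $p$. Barzilai (2026) studies a different problem, a separation from fixed features that holds for every input distribution.

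**Guarantees for Narrow Networks.** Small width has been obtained when the initialization or the algorithm supplies part of the solution. Nachum and Yehudayoff (2019) learn symmetric functions of $k$ known bits with $O(k)$ neurons, starting from the correct direction and the correct biases. Abbe et al. (2023) learn parities of constant degree with $k+1$ neurons, using a curriculum, layer-wise training and hand-placed biases. Cornacchia and Massoulié (2026) treat a constant number of latent bits, and resample the biases before freezing the first layer. In our setting the direction and the biases are both learned from a Gaussian initialization, and the update rule is applied to all parameters at every step.

**Techniques.** Erasing the initial weights by weight decay, and mixing in all-equal inputs to create correlation, come from Daniely and Malach (2020). Our last training stage uses the perceptron argument of Novikoff (1962), as Nachum and Yehudayoff do. Hitting every gap between label values with a random threshold is a standard step; see, for example, Cornacchia and Massoulié. Ahn et al. (2023) showed, in another sparse coding model, that large steps can produce threshold neurons. Our lower bounds build on Ehrenfeucht et al. (1989), Blum et al. (1994) and Feldman et al. (2017), and on an entropy argument in the spirit of Kaimanovich and Vershik (1983).

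## 3 Problem Setup

Let $M\in\mathbb R^{d\times D}$ be an unknown dictionary with orthonormal columns $M_j$. Let $A\subseteq[D]$ be an unknown set of $k$ relevant patterns, and let $P\subseteq[k]$ be unknown. A random vector $\tilde\phi\in\{0,1\}^D$ generates
$$\tilde x=M\tilde\phi,\qquad s=\sum_{j\in A}\tilde\phi_j,\qquad y=f(s),$$
where $f(s)=+1$ for $s\in P$ and $f(s)=-1$ otherwise. Write $\gamma_j=\mathrm{Cov}(y,\tilde\phi_j)$ and $\bar s=\mathbb Es$.

**Learning with Input Structure.** The assumptions of Shi et al. (2022) are:

- **(A0)** $\Pr[y=1]=1/2$.
- **(A1)** $\gamma_j=\gamma>0$ for every $j\in A$.
- **(A2)** The entries $\tilde\phi_j$ with $j\notin A$ are i.i.d. Bernoulli$(p)$, with $p\le1/2$, and are independent of $\tilde\phi_A$.

For $\Xi=(d,D,k,\gamma,p)$, let $\mathcal F_\Xi$ be the family of all such distributions.

**Learning with Approximate Input Structure.** Let $\mathcal F_{\Xi,\Delta}\supseteq\mathcal F_\Xi$ be the family in which (A1) is weakened to $\sum_{j\in A}|\gamma_j-\gamma|\le\Delta\gamma$.

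### 3.1 Neural Network Learning

**Networks.** The network is $g(x)=\sum_{i=1}^{2m}a_i\sigma(\langle w_i,x\rangle+b_i)$, where $\sigma(z)=\min(1,\max(z,0))$.

**Loss Function.** As in Shi et al. (2022), the learner receives normalized inputs $x=(\tilde x-\mathbb E\tilde x)/\tilde\sigma$, where $\tilde\sigma^2=\mathbb E\|\tilde x-\mathbb E\tilde x\|^2$. The hinge loss is $L_{\mathcal D}(g)=\mathbb E\max\{1-yg(x),0\}$. It bounds the error $\mathrm{err}(g)=\Pr[\mathrm{sgn}\,g(x)\ne y]$. During training, $\sigma$ may be replaced by its smoothed version $\psi_{\sigma_\xi}(z)=\mathbb E\,\sigma(z+\xi)$, where $\xi\sim\mathcal N(0,\sigma_\xi^2)$.

**Training Process.** For $i\le m$, draw independently
$$w_i\sim\mathcal N(0,I/k^2),\qquad b_i\sim\mathcal N(0,\sigma_b^2),\qquad a_i\sim\mathcal N(0,\sigma_a^2),$$
with $\sigma_b=1/k^2$ and $\sigma_a=\tilde\sigma^2/(\gamma k^2)$. Set $(w_{m+i},b_{m+i},a_{m+i})=(w_i,b_i,-a_i)$. Step $t$ is a gradient step of size $\eta^{(t)}$ on the smoothed hinge loss plus $\sum_i(\lambda_a^{(t)}a_i^2+\lambda_w^{(t)}\|w_i\|^2)$. It produces the network $g^{(t)}$. The hyperparameters are $\eta^{(t)},\lambda_a^{(t)},\lambda_w^{(t)}$ and $\sigma_\xi^{(t)}$.

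In the *population setting*, gradients are computed on $\mathcal D$. In the *sample setting*, steps 1–3 use one batch $\mathcal B$ of $n/2$ independent examples from each class. All later steps use an independent batch $\mathcal B'$ of $n'$ i.i.d. examples. By (A0), $2n$ ordinary examples contain such a batch $\mathcal B$ except with probability $2e^{-n/4}$.

Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

## 4 Main Results

**Provable Guarantee for Neural Networks.** Both theorems below use the explicit schedule of Appendix A. Its values are polynomially bounded and are fixed before training.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, $m\ge Ck\log(2k/\delta)$ and $T\ge Ck^2/\epsilon$. For every $\Xi$ and every $\mathcal D\in\mathcal F_\Xi$, with probability at least $1-\delta$, training in the population setting gives some $t\le T$ with*
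$$\mathrm{err}(g^{(t)})\le L_{\mathcal D}(g^{(t)})\le\epsilon .$$
*Suppose instead that each step size after the third is divided by the current value of $\Pr[yg(x)\le1]$, and training stops when this value is zero. Then, with the same probability, training stops within $Ck^2$ steps at loss exactly $0$.*

Neither the width nor the number of steps depends on $D$, $p$ or $\gamma$, and the width does not depend on $\epsilon$. The same width and number of steps suffice with finite data.

**Theorem 2.** *Let $\epsilon,\delta,m,T$ be as in Theorem 1. Let $n$ be even, and let*
$$n'\ge\frac{Cm\log(2/\epsilon)}{\epsilon},\qquad n\ge\frac{C(k^2+Dp^2+\Lambda)\Lambda}{\gamma^2},\qquad\text{where }\Lambda=\log\frac{100Dmn'}{\gamma\delta}.$$
*For every $\mathcal D\in\mathcal F_{\Xi,1/8}$, with probability at least $1-\delta$, the network among $g^{(3)},\dots,g^{(T)}$ with the least loss on $\mathcal B'$ has error at most $\epsilon$.*

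At the smallest allowed width, this uses $\tilde O((k^2+Dp^2)/\gamma^2+k/\epsilon)$ examples.

**Lower Bound on the Width.** No training method can use a substantially narrower network.

**Theorem 3.** *Let $k\ge9$ and $\gamma\le1/4$. There is $\mathcal D\in\mathcal F_\Xi$ on which every two-layer network with activation $\sigma$ and error at most $1/8$ has $\Omega(k/\log^2k)$ neurons, whatever its weights.*

**Lower Bound on the Number of Examples.** The next bound holds for every algorithm.

**Theorem 4.** *Let $k\ge9$, $\gamma\le1/4$ and $\epsilon\le1/8$. If an algorithm given $n$ i.i.d. normalized examples has expected error at most $\epsilon$ on every $\mathcal D\in\mathcal F_\Xi$, then $n=\Omega(k/\epsilon+Dp^2/\log D)$.*

**Lower Bound for Statistical Queries.** We measure the precision of Statistical Query (SQ) algorithms by the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). Given a function $Q(x,y)\in[0,1]$ with mean $\mu$, it returns a value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. This is the accuracy of an average over $n$ examples.

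**Theorem 5.** *Let $\gamma\le1/8$, and let $r$ be an integer with $5\le r\le k/64$. Suppose an algorithm queries $\mathrm{VSTAT}(n)$ on normalized examples and reaches error at most $1/8$ with probability at least $2/3$. It needs at least $2^r/(40n)$ queries in each of these cases:*

*(a) it succeeds on all of $\mathcal F_\Xi$, and $n\le k^2/(12000\,\gamma^2r^3)$;*

*(b) it succeeds on every distribution in $\mathcal F_{\Xi,2r}$ that has $|\gamma_j-\gamma|\le3r\gamma/k$ for all $j\in A$.*

Take $r$ to be a large multiple of $\log(D/\gamma)$, assuming $k\ge64r$. Part (a) says that an algorithm with $\mathrm{poly}(D/\gamma)$ queries needs $n=\Omega(k^2/(\gamma^2\log^3(D/\gamma)))$. Part (b) says that, for such algorithms with polynomial $n$, the tolerance $\Delta=1/8$ of Theorem 2 cannot be raised by more than a logarithmic factor.

**Scope of the Results.** For constant $\gamma$, each term of our sample bound is matched up to logarithms, with the term $k^2/\gamma^2$ matched in the SQ sense. For small $\gamma$ we do not know whether the factor $\gamma^{-2}$ on $Dp^2$ is needed.

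Theorems 4 and 5 concern the normalized inputs that the network sees. This matters, because raw inputs can reveal more: if $k=D$, then $\|\tilde x\|^2=s$. Like the schedule of Shi et al. (2022), ours is designed for the analysis and uses the problem parameters. We do not treat the noisy, non-orthogonal variant in their appendix.

## 5 Proof Sketches

Complete proofs are in Appendices A–C.

### 5.1 Provable Guarantees of Neural Networks

**Overall Intuition.** The vector $v=\mathbb E[yx]$ is proportional to $\sum_{j\in A}M_j$. A multiple $u(x)$ of $\langle v,x\rangle$ therefore equals $s-\bar s$. Since $s$ is an integer, it is enough to estimate $u(x)$ to within $1/4$, and this determines the size of the first batch.

**Feature Emergence in the First Step.** Under heavy smoothing the activation is almost linear. One step with full weight decay then gives $w_i\approx a_iv/K$, where $K$ is a large parameter. No central limit approximation over the background is needed, and so no condition on $k$ or $p$ arises.

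**Threshold Emergence in the Second and Third Steps.** Write $\psi=\psi_1$. The bias gradient is proportional to $a_i\mathbb E[y\psi'(b_i+\langle w_i,x\rangle)]$. Its constant term vanishes because the classes are balanced. What remains is about $a_i^2\psi''(b_i)\|v\|^2/K$, which is *quadratic* in $a_i$. The weight gradient is *linear* in $a_i$. After a large step, the threshold of neuron $i$ is the ratio of the two, so it is proportional to the Gaussian $a_i$. The third step rescales the thresholds to have spread $\Theta(k)$ and resets the output layer.

**Classifier Learning Stage.** With $m\gtrsim k\log k$, every gap between consecutive values of $s$ contains $\Omega(m/k)$ thresholds. The features are binary, no longer move, and separate the classes with relative margin $\Omega(1/k)$. The perceptron argument gives the factor $k^2$ in the number of steps.

### 5.2 Lower Bounds

**Width and Number of Examples.** Tying the relevant patterns into blocks of sizes $1,2,4,\dots$ embeds an arbitrary Boolean function of about $\log_2k$ bits in the model. This gives the width bound and the term $k/\epsilon$. For the term $Dp^2$, we make the dictionary random, so that only inner products carry information. An entropy argument shows that the background hides the change of one block in these inner products.

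**Statistical Queries.** We use long blocks that carry a sign vector $u$ whose entries sum to $2$. Reflecting the dictionary along $u$ reverses that block's contribution to the label, but barely moves $\sum_{j\in A}M_j$. The choices for $r$ blocks hide a parity problem.

# Appendix

## A Complete Proofs for the Network Guarantees

**Notations.** We prove Theorems 1 and 2 together. In the population setting, put $\mathcal B=\mathcal B'=\mathcal D$, $n=\infty$ and $n'=k+1$, and read "$x\in\mathcal B'$" as "$x$ is in the support". In both settings $\mathbb E_{\mathcal B}[y]=0$. Define
$$R=\frac{100Dmn'}{\gamma\delta},\qquad\Lambda=\log R,\qquad\nu=k\gamma^2+\frac{(D-k)p(1-p)}n,\qquad\kappa=\frac{\sigma_a\nu}{k\gamma}.$$
Let $K=R^{C_0}$ for a large absolute constant $C_0$. The schedule is:

| Step | $\eta$ | $\lambda_w$ | $\lambda_a$ | $\sigma_\xi$ |
|---|---|---|---|---|
| $1$ | $\sqrt{2\pi}$ | $1/(2\eta)$ | $0$ | $K$ |
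| $2$ | $K^2$ | $0$ | $0$ | $1$ |
| $3$ | $K^{-2}$ | $(1-\kappa/K)/(2\eta)$ | $1/(2\eta)$ | $0$ |
| $\ge4$ | $1/(2m)$ | $0$ | $0$ | $0$ |

We write $O_*(K^j)$ for a quantity of norm at most $R^{C}K^j$, where $C$ does not depend on $C_0$.

For $j\in A$ we have $7\gamma/8\le\gamma_j\le\sqrt{\mathrm{Var}\,\tilde\phi_j}\le\min\{1/2,\tilde\sigma\}$. Hence $\gamma\le1$, $\gamma/2\le\tilde\sigma\le\sqrt D$ and $\|x\|\le2\sqrt D/\gamma$. It follows that $\tilde\sigma,\sigma_a,\nu,\kappa$, their reciprocals, and $\|x\|$ are all $O_*(1)$.

Let $z_i=\langle w_i,x\rangle+b_i$ and $\mathbb I=\mathbb I[yg(x)\le1]$, where $g$ uses the current smoothing. One step performs
$$\begin{aligned}w_i&\leftarrow(1-2\eta\lambda_w)w_i+\eta a_i\,\mathbb E[y\,\mathbb I\,\psi'_{\sigma_\xi}(z_i)\,x],\\ b_i&\leftarrow b_i+\eta a_i\,\mathbb E[y\,\mathbb I\,\psi'_{\sigma_\xi}(z_i)],\\ a_i&\leftarrow(1-2\eta\lambda_a)a_i+\eta\,\mathbb E[y\,\mathbb I\,\psi_{\sigma_\xi}(z_i)],\end{aligned}\tag{1}$$
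with expectations over the current batch and $\psi_0'(z)=\mathbb I[0<z<1]$. Below, $w_i,b_i,a_i$ without a superscript are the initial values.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For $\psi=\psi_1$,
$$\psi'(z)=\Phi(z)-\Phi(z-1)>0,\qquad\psi''(z)=\varphi(z)\big(1-e^{z-1/2}\big),\tag{2}$$
and $\psi,\psi',\psi'',\psi'''$ are bounded.

### A.1 The Empirical Direction

Define
$$\hat\gamma=\mathbb E_{\mathcal B}[y\tilde\phi],\qquad v=\mathbb E_{\mathcal B}[yx]=\frac{M\hat\gamma}{\tilde\sigma},\qquad\tau=\frac{\|\hat\gamma\|^2}{\nu},$$
$$u(x)=\frac{\tilde\sigma^2}{\gamma}\langle v,x\rangle=\frac1\gamma\sum_{j=1}^D\hat\gamma_j(\tilde\phi_j-\mathbb E\tilde\phi_j).$$

**Lemma 6.** *With probability at least $1-\delta/10$ over the batches, $|u(x)-(s-\bar s)|\le1/4$ for all $x\in\mathcal B'$, and $\tau\in[1/2,2]$. Moreover, $u$ takes at most $n'$ values on $\mathcal B'$.*

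*Proof.* In the population setting $u(x)=s-\bar s$ and $\tau=1$, so consider the sample setting. We use Bernstein's inequality in the following form. A sum of independent centered terms, each bounded by $b$ and with total variance at most $V$, has absolute value at most $\sqrt{2V\Lambda}+b\Lambda$ except with probability $2/R$.

*Relevant patterns.* Each $\hat\gamma_j$ is an average of $n$ independent variables with ranges of length $1$, and has mean $\gamma_j$. By Hoeffding's inequality,
$$|\hat\gamma_j-\gamma_j|\le\sqrt{\Lambda/n}\tag{3}$$
fails with probability at most $2/R^2$ for each $j\in[D]$. Assume that (3) holds for all $j$. Then
$$\sum_{j\in A}|\hat\gamma_j-\gamma|\le\gamma/8+k\sqrt{\Lambda/n}\le3\gamma/16.$$
So the terms $j\in A$ of $u(x)$ sum to within $3/16$ of $s-\bar s$. Also $\|\hat\gamma_A\|^2\in[0.66k\gamma^2,1.42k\gamma^2]$.

*Background patterns.* Take one example of $\mathcal B'$, with hidden vector $\tilde\phi$, and put $W=\sum_{j\notin A}p(\tilde\phi_j-p)^2$. Its terms are independent and lie in $[0,1]$, and $\mathbb EW\le Dp^2$. Hence $\mathbb Ee^W\le e^{2Dp^2}$, and $W\le2Dp^2+\Lambda$ except with probability $1/R$.

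Let $(\tilde\phi^{(i)},y_i)$ be the examples of $\mathcal B$. Given $\tilde\phi$, the quantity
$$\sum_{j\notin A}\hat\gamma_j(\tilde\phi_j-p)=\frac1n\sum_{i=1}^n\sum_{j\notin A}y_i(\tilde\phi^{(i)}_j-p)(\tilde\phi_j-p)$$
is a sum of independent centered terms, bounded by $1/n$ and with total variance at most $W/n$. Bernstein's inequality bounds it by $\sqrt{2W\Lambda/n}+\Lambda/n\le\gamma/16$. A union bound over $\mathcal B'$ gives the claim about $u$.

*The norm.* Let $\nu_0=\nu-k\gamma^2=\sum_{j\notin A}\mathbb E\hat\gamma_j^2$. The variables $X_j=\min\{\hat\gamma_j^2,\Lambda/n\}$, for $j\notin A$, are independent, and they equal $\hat\gamma_j^2$ when (3) holds. Since $\hat\gamma_j^2\le1$,
$$0\le\nu_0-\sum_j\mathbb EX_j\le2D/R^2\le\gamma^2/100.$$
Their total variance is at most $\nu_0\Lambda/n$. By Bernstein's inequality, $\sum_jX_j$ differs from its mean by at most
$$\sqrt{2\nu_0\Lambda^2/n}+\Lambda^2/n\le\nu_0/2+2\Lambda^2/n\le\nu_0/2+\gamma^2/100.$$
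Together with the bound on $\|\hat\gamma_A\|^2$, this gives $\tau\in[1/2,2]$.

The total failure probability is at most $2D/R^2+3n'/R+2/R\le\delta/10$. ∎

From now on, fix batches that satisfy Lemma 6. The initialization is independent of them.

### A.2 Initialization

**Lemma 7.** *With probability at least $1-\delta/10$, for all $i$ and all $x$ in the support, the quantities $a_i$, $b_i$ and $\langle w_i,x\rangle$ are $O_*(1)$, and $|\psi''(b_i)|\ge R^{-4}$.*

*Proof.* Each of the $m(D+2)$ Gaussians $\langle w_i,M_j\rangle,a_i,b_i$ exceeds $\sqrt{2\Lambda}$ standard deviations in absolute value with probability at most $2/R$. Also $\Pr[|b_i-1/2|<\sigma_b/R]\le1/R$. The union of these events has probability at most $7mD/R\le\delta/10$.

Outside that union, the first claim holds because $x$ lies in the span of the $M_j$. For the second, use $\sigma_b\le1$, equation (2) and $|1-e^t|\ge\frac12\min\{1,|t|\}$ to get
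$$|\psi''(b_i)|\ge\frac1{\sqrt{2\pi}R}\cdot\frac{\sigma_b}{2R}\ge R^{-4}.\qquad∎$$

### A.3 Feature Emergence: First Step

**Lemma 8.** *On the event of Lemma 7,*
$$w_i^{(1)}=a_iv/K+O_*(K^{-3}),\qquad b_i^{(1)}=b_i+O_*(K^{-1}),\qquad a_i^{(1)}=a_i+O_*(K^{-1}).$$

*Proof.* The paired initialization gives $g^{(0)}\equiv0$, so $\mathbb I=1$. Since $\psi_K'(z)=K^{-1}\int_{z-1}^z\varphi(t/K)\,dt$,
$$1-\frac{(|z|+1)^2}{2K^2}\le\sqrt{2\pi}\,K\,\psi_K'(z)\le1.$$
Substituting in (1) proves the first two claims. For the third, $\mathbb E_{\mathcal B}[y]=0$ gives
$$\mathbb E_{\mathcal B}[y\psi_K(z_i)]=\mathbb E_{\mathcal B}[y(\psi_K(z_i)-\psi_K(0))]=O_*(K^{-1}).\qquad∎$$

### A.4 Threshold Emergence: Second and Third Steps

Define
$$\alpha_i=\frac{a_i}{\sigma_a},\qquad\theta_i=-k\tau\,\alpha_i\frac{\psi''(b_i)}{\psi'(b_i)},\qquad\varrho=\frac{\sigma_a^2\nu}{k\tilde\sigma^2},$$
$$G_i(u)=\alpha_i\psi'(b_i)\,u+k\tau\,\alpha_i^2\psi''(b_i)=\alpha_i\psi'(b_i)(u-\theta_i).$$

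**Lemma 9.** *On the event of Lemma 7, $|a_i^{(3)}|\le K^{-2}$ and, for all $x$ in the support,*
$$\langle w_i^{(3)},x\rangle+b_i^{(3)}=K\varrho\,G_i(u(x))+O_*(1).$$

*Proof.* By Lemma 8, the pre-activations entering step 2 are $z_i=b_i+O_*(K^{-1})$. The smoothed output is therefore $\sum_ia_i\psi(b_i)+O_*(K^{-1})$, and this sum vanishes by the pairing. So $\mathbb I=1$ in step 2, and (1) gives
$$w_i^{(2)}=K^2a_i\psi'(b_i)v+O_*(K),\qquad a_i^{(2)}=O_*(K^2).$$
For the bias, expand $\psi'$ around $b_i^{(1)}$:
$$\begin{aligned}\mathbb E_{\mathcal B}[y\psi'(z_i)]&=\psi'(b_i^{(1)})\,\mathbb E_{\mathcal B}[y]+\psi''(b_i^{(1)})\langle w_i^{(1)},v\rangle+O_*(K^{-2})\\&=a_i\psi''(b_i)\|v\|^2/K+O_*(K^{-2}).\end{aligned}$$
Hence $b_i^{(2)}=Ka_i^2\psi''(b_i)\|v\|^2+O_*(1)$.

In step 3, the loss gradient moves $w_i$ and $b_i$ by at most $K^{-2}|a_i^{(2)}|\max_x(1+\|x\|)=O_*(1)$. Weight decay multiplies $w_i^{(2)}$ by $\kappa/K$ and erases $a_i^{(2)}$. Thus $|a_i^{(3)}|\le K^{-2}$, and
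$$w_i^{(3)}=K\kappa a_i\psi'(b_i)v+O_*(1),\qquad b_i^{(3)}=Ka_i^2\psi''(b_i)\|v\|^2+O_*(1).$$
Now substitute $\langle v,x\rangle=\gamma u(x)/\tilde\sigma^2$, $\|v\|^2=\tau\nu/\tilde\sigma^2$ and the value of $\kappa$. ∎

Let $h_i(x)=\sigma(\langle w_i^{(3)},x\rangle+b_i^{(3)})$, and let $h=(h_1,\dots,h_{2m})$.

**Lemma 10 (Saturation).** *Outside an additional event of probability at most $\delta/10$, the following holds for all $i\le2m$ and all $x\in\mathcal B'$. The pre-activation after step 3 has absolute value greater than $1$, and*
$$h_i(x)=\mathbb I[\alpha_i(u(x)-\theta_i)>0].$$

*Proof.* Fix a value of $u$, and condition on $b_i$ with $|\psi''(b_i)|\ge R^{-4}$. Then $G_i(u)$ is a quadratic in the standard Gaussian $\alpha_i$. It has real roots, and its leading coefficient has absolute value at least $R^{-4}/2$. If $|G_i(u)|\le R^{-7}$, then $\alpha_i$ is within $\sqrt{2R^{-3}}$ of a root. This has probability at most $1/R$.

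The union over $2m$ neurons and $n'$ values of $u$ has probability at most $\delta/10$. Outside it, $K\varrho|G_i(u)|\ge K\varrho R^{-7}$. For large $C_0$, this exceeds the error term of Lemma 9 by more than $1$. Since $\psi'>0$, the pre-activation has the sign of $\alpha_i(u-\theta_i)$. ∎

### A.5 Existence of a Good Classifier

**Lemma 11.** *Outside an additional event of probability at most $\delta/10$, there is $a^*\in\mathbb R^{2m}$ with $\|a^*\|^2=O(k^2/m)$ and $y\langle a^*,h(x)\rangle=2$ on $\mathcal B'$.*

*Proof.* For $j=0,\dots,k$, choose an open half $I_j$ of the interval $(j-\bar s-\frac34,\,j-\bar s-\frac14)$ such that $0\notin I_j$. These intervals are disjoint, have length $1/4$ and lie in $[-2k,2k]$. The interval $I_0$ is negative. Let
$$N_j=\{i\le m:\ |b_i|\le1/4,\ \theta_i\in I_j\}.$$

The event $|b_i|\le1/4$ has probability $\Omega(1)$, because $\sigma_b\le1$. By (2), the ratio $\psi''(b_i)/\psi'(b_i)$ then lies between two positive constants. Given such a $b_i$, the threshold $\theta_i$ is a centered Gaussian with standard deviation $\Theta(k)$. Hence $\Pr[i\in N_j]\ge c/k$, independently over $i\le m$. By the Chernoff bound, all the sets satisfy $|N_j|\ge cm/(2k)$ except with probability $(k+1)e^{-cm/(8k)}\le\delta/10$.

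Let $i\in N_j$ and $x\in\mathcal B'$. By Lemma 6, $u(x)>\theta_i$ if $s\ge j$, and $u(x)<\theta_i$ otherwise. Also, $\alpha_i$ and $\theta_i$ have opposite signs. Let $j_0$ be the largest index for which $I_{j_0}$ is negative. By Lemma 10, $h_i(x)=H_j(s)$, where
$$H_j(s)=\mathbb I[s\ge j]\quad(j\le j_0),\qquad H_j(s)=1-\mathbb I[s\ge j]\quad(j>j_0).$$

Put $d_j=f(j)-f(j-1)$. Telescoping gives
$$f(s)=\big(f(0)+f(k)-f(j_0)\big)H_0(s)+\sum_{1\le j\le j_0}d_jH_j(s)-\sum_{j>j_0}d_jH_j(s).$$
So $f=\sum_jc_jH_j$ with $|c_j|\le3$. Set $a_i^*=2c_j/|N_j|$ for $i\in N_j$, and $a_i^*=0$ for all other $i$. Then $\langle a^*,h(x)\rangle=2y$, and $\|a^*\|^2\le\sum_j36/|N_j|=O(k^2/m)$. ∎

### A.6 Classifier Learning Stage

For $t\ge3$, let $L_t$ be the hinge loss of $g^{(t)}$ on $\mathcal B'$, and let $q_t=\Pr_{\mathcal B'}[yg^{(t)}(x)\le1]$.

**Lemma 12.** *On the events above, the first layer does not change after step 3, and $\sum_{t\ge3}L_t=O(k^2)$. With step sizes $\eta^{(t+1)}=1/(2mq_t)$ instead, $q_t=0$ for some $t=O(k^2)$.*

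*Proof.* By Lemma 10, $\psi_0'(z_i)=0$ on $\mathcal B'$. There is no weight decay after step 3. So (1) leaves the first layer unchanged, by induction on $t$.

The output layer moves by $\eta F_t$, where $F_t=\mathbb E_{\mathcal B'}[y\,\mathbb I\,h(x)]$. We have
$$\|F_t\|^2\le2mq_t^2,\qquad\langle F_t,a^*-a^{(t)}\rangle=\mathbb E_{\mathcal B'}[(2-yg^{(t)})\,\mathbb I]=q_t+L_t.$$
Therefore
$$\|a^{(t+1)}-a^*\|^2\le\|a^{(t)}-a^*\|^2-2\eta(q_t+L_t)+2m\eta^2q_t^2.$$
The squared distance starts at $O(k^2/m)$, by Lemmas 9 and 11. If $\eta=1/(2m)$, each step reduces it by at least $L_t/m$. If $\eta=1/(2mq_t)$, each step with $q_t>0$ reduces it by at least $1/(2m)$. ∎

### A.7 Proofs of Theorems 1 and 2

The events of Lemmas 6, 7, 10 and 11 hold together with probability at least $1-\delta/2$. On them, Lemma 12 gives
$$\min_{3\le t\le T}L_t\le\frac{O(k^2)}{T-2}\le\frac\epsilon4.$$
In the population setting $L_t=L_{\mathcal D}(g^{(t)})$, and $q_t=0$ implies $L_t=0$. This proves Theorem 1.

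For Theorem 2, note that the map $h$ depends only on $\mathcal B$ and the initialization, so it is independent of $\mathcal B'$. The class of maps $x\mapsto\mathrm{sgn}\langle a,h(x)\rangle$ has VC dimension at most $V=2m$.

We use the following consequence of the relative deviation inequality (Boucheron et al., 2005, Section 5) and Sauer's lemma. For a class of VC dimension at most $V\le n'$, with probability at least $1-\delta/2$, every member satisfies
$$\mathrm{err}\le2\,\widehat{\mathrm{err}}+\frac{4V\log(2en'/V)+4\log(8/\delta)}{n'},$$
where $\widehat{\mathrm{err}}$ is its error on $\mathcal B'$. The selected network has $\widehat{\mathrm{err}}\le\epsilon/4$, and the last term is at most $\epsilon/2$. ∎

*Remark.* Theorem 2 does not rely on knowing the exact normalization. One can center at one extra example and use $\sqrt D$ in place of $\tilde\sigma$ throughout. The vector $\hat\gamma$ is unchanged. By Lemma 6 applied also to the extra example, $\bar s$ is replaced by a number in $[-1/4,k+1/4]$. The proof of Lemma 11 holds for any such number.

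## B Lower Bounds on Width and Number of Examples

In Appendices B and C we take $A=[k]$, and write $z=2\tilde\phi_A-\mathbf 1$ and $S=\sum_jz_j$. Suppose a law of $(z,y)$ satisfies the following:

- $y$ is a function of $S$, and $y=-1$ whenever $S=-k$;
- $\mathbb Ey=0$ and $\mathbb E[yz]=2\gamma\mathbf 1$.

Then adding an independent background and any orthonormal dictionary gives a member of $\mathcal F_\Xi$.

**The Block Construction.** Let $q=\lfloor\log_2(k-1)\rfloor-2\ge1$ and $Q=2^q\ge k/8$. Fix a function $F:\{\pm1\}^q\to\{\pm1\}$ and a distribution $\pi$ on $\{\pm1\}^q$.

- With probability $2\gamma$, draw $y$ uniformly and set $z=y\mathbf 1$.
- Otherwise, draw independent uniform signs $\xi_0,\xi_1$, and draw $\omega\sim\pi$. Fill blocks of sizes $1,2,4,\dots,2^{q+1}$ with the values $\xi_0,\xi_1,\omega_1,\dots,\omega_q$. At least two coordinates remain. Set one of them to $+1$ and the others to $-1$. Let $y=\xi_0\xi_1F(\omega)$.

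We call the second case the *block component*. Its weight is at least $1/2$. In it, $|S|<k$, and $S$ determines $(\xi_0,\xi_1,\omega)$ by binary expansion. It has $\mathbb Ey=0$, and it has $\mathbb E[yz]=0$ because no coordinate involves both $\xi_0$ and $\xi_1$. So the mixture defines a member of $\mathcal F_\Xi$. The law of $z$ does not depend on $F$.

### B.1 Proof of Theorem 3

We may assume that $k$ is large. Fix the dictionary and let $\pi$ be uniform. Suppose that for every $F$, some network with $W$ neurons has error at most $1/8$.

Its error on the block component is at most $1/4$. By averaging, we can fix the background and $\xi_0,\xi_1$ so that this remains true. The input is now affine in $\omega$. We obtain a network with $W$ neurons on $\{\pm1\}^q$ whose sign is within Hamming distance $Q/4$ of $F$ or of $-F$.

Piecewise linear networks of constant depth with $N$ parameters have VC dimension $O(N\log N)$ (Bartlett et al., 2019). Our networks therefore have VC dimension $V=O(Wq\log(2Wq))$ on $\{\pm1\}^q$. By Sauer's lemma they realize at most $(eQ/V)^V$ sign patterns.

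By Hoeffding's inequality, a Hamming ball of radius $Q/4$ contains at most a fraction $e^{-Q/8}$ of all functions $F$. Hence $2(eQ/V)^V\ge e^{Q/8}$, which forces $V=\Omega(Q)$. Since $q=O(\log k)$, we get $W=\Omega(k/\log^2k)$. ∎

### B.2 The Background Hides Small Shifts

Let $N=D-k$. Let $B\in\{0,1\}^{n\times N}$ and $X\in\{0,1\}^N$ have i.i.d. Bernoulli$(p)$ entries. Put $Y=(|X|,BX)\in\mathbb Z^{n+1}$, where $|X|$ is the number of ones. For $t\in\mathbb Z^{n+1}$, let $\mathsf d(t)$ be the total variation distance between the laws of $Y$ and $Y+t$ given $B$. The function $\mathsf d$ is even and subadditive.

**Lemma 13.** *If $Np^2\ge17$, and $e\in\{\pm1\}^n$ is uniform and independent of $B$, then*
$$\mathbb E\,\mathsf d\big((0,e)\big)\le C\sqrt{\frac{(n+1)\log(2N+1)}{Np^2}}.$$

*Proof.* Call a random vector a *column* if its first entry is $1$ and its other $n$ entries are i.i.d. Bernoulli$(p)$. Then $Y$ arises from $N$ independent columns by selecting each with probability $p$ and adding the selected ones.

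*Step 1: one group of columns is hidden.* Let $L=\lceil16/p^2\rceil\le17/p^2$. Form $N'=\lfloor N/L\rfloor$ disjoint groups of $L$ columns, with selected sums $V_1,\dots,V_{N'}$. Add a fresh group of $L$ columns, with selected sum $V_0$. Let $\mathcal C$ denote all the columns, and let $Z=V_0+\dots+V_{N'}$.

The $V_j$ are independent given $\mathcal C$, and the entries of $Z$ lie in $\{0,\dots,2N\}$. Hence
$$\sum_{j=0}^{N'}I(V_j;Z\mid\mathcal C)\le H(Z)\le(n+1)\log(2N+1).$$
By symmetry,
$$I(V_0;Z\mid\mathcal C)\le\iota:=\frac{17(n+1)\log(2N+1)}{Np^2}.$$
By the inequalities of Pinsker and Jensen, the laws of $Z$ given $(\mathcal C,V_0)$ and given $\mathcal C$ have expected distance at most $\sqrt{\iota/2}$.

Let $V_0'$ come from an independent selection in the same fresh group. Apply the triangle inequality. Then add the contribution of the ungrouped columns, which cannot increase the distance. This gives $\mathbb E\,\mathsf d(V_0-V_0')\le\sqrt{2\iota}$.

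*Step 2: any coupling is hidden.* Let $\ell$ and $\ell'$ count the columns selected only for $V_0$ and only for $V_0'$. Given these counts, $V_0-V_0'=U-U'$, where $U$ and $U'$ are sums of $\ell$ and $\ell'$ fresh columns, independent of each other and of $B$.

The count $\ell$ is binomial with mean in $[8/p,17/p]$. By Chebyshev's inequality, $\ell p\in[4,26]$ with probability at least $3/4$. So we can fix $\ell$ and $\ell'$ such that $\ell p\in[4,26]$ and $\mathbb E\,\mathsf d(U-U')\le2\sqrt{2\iota}$. By subadditivity,
$$\mathbb E\,\mathsf d(U_1-U_2)\le4\sqrt{2\iota}\tag{4}$$
for *every* coupling $(U_1,U_2)$ of two copies of $U$ that is independent of $B$.

*Step 3: choice of the coupling.* The first entry of $U$ is $\ell$, and the others are i.i.d. $\mathrm{Bin}(\ell,p)$. They take each of the values $0$ and $1$ with probability at least $(1-p)^\ell\ge c_0:=4^{-26}$. Couple these entries independently, so that each pair is $(0,1)$ or $(1,0)$ with probability $c_0/2$ each, and is equal otherwise.

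Color $[n]$ uniformly at random with $1/c_0$ colors. The restriction of $(0,e)$ to any one color has the law of $U_1-U_2$. Summing (4) over the colors gives $\mathbb E\,\mathsf d((0,e))\le4\sqrt{2\iota}/c_0$. ∎

### B.3 Proof of Theorem 4

**The Term $k/\epsilon$.** In the block construction, fix the dictionary and draw $F$ uniformly. Let $\pi$ put mass $1-8\epsilon$ on one point and $8\epsilon/(Q-1)$ on each other point.

Suppose $n<(Q-1)/(16\epsilon)$. Then each of the other points is absent from the sample with probability greater than $1/2$, and its value of $F$ is then a fair coin. The expected error exceeds $\frac12\cdot8\epsilon\cdot\frac12\cdot\frac12=\epsilon$. Hence $n=\Omega(k/\epsilon)$.

**The Term $Dp^2/\log D$.** Since $Dp^2\le Np^2+k$, we may assume $Np^2\ge17$, and it suffices to prove $n+1=\Omega(Np^2/\log D)$. Take $F\equiv1$ and $\pi$ uniform. Draw $M$ uniformly among matrices with orthonormal columns. By rotation invariance, the joint law of the training inputs and the test input depends on their centered hidden vectors only through the Gram matrix of those vectors.

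Condition on the test point coming from the block component. Reveal to the learner all hidden training vectors, and the values $\xi_0$ and $\omega$ of the test point. The learner must still predict $\xi_1$.

Let $B$ and $X$ be the training and test backgrounds. Let $e_i$ be the value of training example $i$ on the block of size two. Then $e$ is uniform and independent of $B$. Up to known additive terms, the unrevealed entries of the Gram matrix are
$$(1-2p)|X|\qquad\text{and}\qquad(BX)_i-p|X|+\tfrac12\xi_1e_i\quad(i\le n).$$
They are functions of $Y+\frac12\xi_1(0,e)$. So the conditional error is at least $\frac12(1-\mathsf d((0,e)))$, and
$$\tfrac18\ge\epsilon\ge\tfrac14\big(1-\mathbb E\,\mathsf d((0,e))\big).$$
Thus $\mathbb E\,\mathsf d((0,e))\ge1/2$, and Lemma 13 completes the proof. ∎

## C Lower Bound for Statistical Queries

### C.1 The Hard Distributions

Let $L$ be the largest even integer with $rL\le k-14r$. Split $z$ into $r$ blocks of length $L$ and a tail of length $k_1=k-rL\in[14r,16r)$. Note that $L\ge3k/(4r)\ge48$. Fix a vector $u\in\{\pm1\}^L$ whose entries sum to $2$.

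Let $J\subseteq[r]$ with $|J|\ge2$. Put $\theta_j=+1$ for $j\in J$ and $\theta_j=-1$ otherwise. Let the dictionary $M_J$ act by the reflection $I-2uu^\top/L$ on each block $j\notin J$ and by the identity elsewhere, followed by a fixed isometric embedding into $\mathbb R^d$.

For $\beta\in[0,1]$, define $\mathcal D_{J,\beta}$ by the dictionary $M_J$ and the following mixture for $(z,y)$. All random choices are independent.

1. **Weight $1/2$.** Draw $\xi\in\{\pm1\}^r$ uniformly. Block $j$ is $\theta_j\xi_ju$. The tail is $(\xi_1,\xi_1,\dots,\xi_r,\xi_r,1,-1,1,-1,\dots)$. The label is $y=\chi_J(\xi):=\prod_{j\in J}\xi_j$.
2. **Weight $\rho_2=2\gamma(L+2)/L$.** Draw $y$ uniformly. Each block is $y(\mathbf 1-2\mathbf e_i)$, where $\mathbf e_i$ is a coordinate vector and $i$ is uniform among the indices with $u_i=1$. The tail is $-y\mathbf 1$ with probability $1/(L+2)$, and $y\mathbf 1$ otherwise.
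3. **Weight $\rho_3=1/2-\rho_2\ge1/5$.** Draw uniform signs $y$ and $\zeta_0$, and signs $\zeta_1,\dots,\zeta_r$ of mean $\beta$. Block $j$ is $y\zeta_ju$. The tail is $\zeta_0\mathbf 1$, with its first $3r$ entries negated if $y=-1$.

Put $\beta^*=4\gamma/(L\rho_3)\le27\gamma r/k$.

**Lemma 14.** *We have $\mathcal D_{J,\beta^*}\in\mathcal F_\Xi$. We also have $\mathcal D_{J,0}\in\mathcal F_{\Xi,2r}$, with $|\gamma_j-\gamma|\le3r\gamma/k$ for all $j\in A$.*

*Proof.* Each component has balanced labels. The values of $S$ are as follows.

- In component 1, $S$ equals $4\sum_{j\in J}\xi_j$ plus a constant in $\{0,1\}$. This determines $y$, and $|S|\le4r+1$.
- In component 3, $|S|\in[k_1-8r,k_1-4r]$ if $y=-1$, and $|S|\in[k_1-2r,k_1+2r]$ if $y=+1$. Both ranges lie in $[6r,18r]$.
- In component 2, $30r<r(L-2)-k_1\le yS\le k-2r$.

So $S$ determines $y$, and $S=-k$ never occurs.

It remains to compute $\mathbb E[yz]$. Component 1 contributes $0$, because $|J|\ge2$. In component 2 we have $\mathbb E\,\mathbf e_i=(\mathbf 1+u)/(L+2)$. Its weighted contribution is therefore $2\gamma\mathbf 1-(4\gamma/L)u$ on each block, and $2\gamma\mathbf 1$ on the tail. Component 3 contributes $\rho_3\beta u$ on each block, and $0$ on the tail.

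For $\beta=\beta^*$ the total is $2\gamma\mathbf 1$. For $\beta=0$, the $rL$ block coordinates have $|\gamma_j-\gamma|=2\gamma/L$, and the tail has $\gamma_j=\gamma$. ∎

The blocks have mean zero, and the law of the tail does not depend on $J$ or $\beta$. The normalized input is therefore a fixed affine function of the reflected blocks, the tail and the background. After reflection, the three components look as follows.

- In component 1, block $j$ is $\xi_ju$. Only the label depends on $J$.
- Component 2 does not depend on $J$, because $\langle\mathbf 1-2\mathbf e_i,u\rangle=0$.
- In component 3, block $j$ is $y\zeta_j'u$, where $\zeta_j'=\theta_j\zeta_j$ has mean $\pm\beta$.

Let $\mathcal R$ be the reference distribution obtained by setting $\beta=0$ and replacing the label in component 1 by an independent uniform sign. It does not depend on $J$. Write $\mathcal R_1$ and $\mathcal R_3$ for its first and third components.

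### C.2 Proof of Theorem 5

Use $\beta=\beta^*$ for part (a), and $\beta=0$ for part (b). In both cases $r\beta^2\le1/(16n)$.

**One Query.** Fix a query $Q$, with mean $\mu_0$ under $\mathcal R$ and mean $\mu_J$ under $\mathcal D_{J,\beta}$. Put $V=\mu_0(1-\mu_0)$. Then
$$V\ge\mathrm{Var}_{\mathcal R}\,Q\ge\tfrac12\mathrm{Var}_{\mathcal R_1}Q+\rho_3\mathrm{Var}_{\mathcal R_3}Q.$$
Write $\mu_J-\mu_0=c_J+d_J$, where $c_J$ comes from component 1 and $d_J$ from component 3.

We have $c_J=\frac12\mathbb E_{\mathcal R_1}[Q\,y\chi_J]$. Under $\mathcal R_1$ the functions $y\chi_J$ are orthonormal and have mean zero. Bessel's inequality gives $\sum_Jc_J^2\le V$. Hence $c_J^2\le V/(8n)$ for all but at most $8n$ sets $J$.

The $\chi^2$-divergence of component 3 from $\mathcal R_3$ is $(1+\beta^2)^r-1\le2r\beta^2$. By the Cauchy–Schwarz inequality, $d_J^2\le2r\beta^2V\le V/(8n)$.

For all but $8n$ sets $J$, the difference $t=|\mu_J-\mu_0|$ therefore satisfies
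$$t^2\le\frac V{2n}\le\frac{\mu_J(1-\mu_J)+t}{2n}\le\frac{\max\{\mu_J(1-\mu_J),\,t\}}n.$$
For these $J$, the value $\mu_0$ is a valid answer of $\mathrm{VSTAT}(n)$.

**Many Queries.** Let the oracle return $\mu_0$ whenever that is valid, and $\mu_J$ otherwise. Suppose the algorithm makes at most $T$ queries. There are $2^r-r-1\ge2^{r-1}$ sets $J$. Fix the algorithm's randomness so that it succeeds on at least two thirds of them.

For all but $8nT$ sets $J$, it receives the answers of $\mathcal R$ and outputs one fixed classifier $G$. If $G$ has error at most $1/8$ on $\mathcal D_{J,\beta}$, then its error on component 1 is at most $1/4$. This means $\mathbb E_{\mathcal R_1}[G(x)\chi_J]\ge1/2$. By Bessel's inequality, this holds for at most four sets $J$.

Hence $8nT+4\ge2^r/3$. For $r\ge5$, this gives $T\ge2^r/(40n)$. ∎
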